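\documentclass[reqno,oneside,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\ESJD}{ESJD}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\title[A Short Proof of Optimal Scaling]{A Short Proof of Optimal Scaling for
Random-Walk Metropolis on General Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

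\begin{abstract}
Yang, Roberts and Rosenthal found the asymptotic acceptance rate and expected
squared jumping distance (ESJD) of the random-walk Metropolis algorithm for a
large class of non-product targets, and deduced the $0.234$ rule. We give a
short, self-contained proof of their theorem. The Metropolis function is an
average of complex exponentials, which reduces the problem to one estimate for
the heat semigroup acting on a complex power of the target density. That
estimate follows by integration by parts. Two of the four original assumptions
are not needed, and the proof gives an explicit error bound whose constants do
not depend on the dimension.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The efficiency of a Markov chain Monte Carlo algorithm often depends on the size
of its proposed moves. Optimal scaling theory chooses this size by studying the
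algorithm as the dimension grows. Its best-known conclusion, due to Roberts,
Gelman and Gilks \cite{RGG97}, is that the random-walk Metropolis (RWM)
algorithm on an i.i.d.\ product target should accept a fraction $0.234$ of its
proposals.

Several authors have gone beyond products. Breyer and Roberts \cite{BR00} and
Ning \cite{Nin22} treated Gibbs measures, Sherlock and Roberts \cite{SR09}
elliptically symmetric targets, and Mattingly, Pillai and Stuart \cite{MPS12}
changes of measure from a Gaussian. Sherlock \cite{She13} gave sufficient
conditions that are invariant under rotations. Yang, Roberts and Rosenthal
\cite{YRR20} obtained a formula for the asymptotic acceptance rate and expected
squared jumping distance (ESJD) under four conditions on the target and its
derivatives. This is their main theorem \cite[Theorem 3.10]{YRR20}, and their
$0.234$ rule follows from it. The proof, which is the only one we know, takes
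about ten pages. It singles out one coordinate at a time, Taylor expands in the
others, and passes through five approximation lemmas.

For product targets, the classical argument has been reworked several times.
Durmus, Le Corff, Moulines and Roberts \cite{DLMR17} based it on
differentiability in mean. Vogrinc and Kendall \cite{VK21} derived the relation
between the mean and the variance of the log acceptance ratio from the symmetry
of the Metropolis--Hastings formula, and Dobson, Sanz-Serna and Zygalakis
\cite{DSZ26} recently used this symmetry to treat many algorithms at once. These
arguments rest on a central limit theorem for independent summands, so they do
not cover the targets of \cite{YRR20}. The non-asymptotic results of
\cite{ALPW24,Pow26} allow general targets, but give lower bounds on the
acceptance probability rather than its limit.

In this paper, we prove the theorem of \cite{YRR20} by a direct computation. If
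$T$ is a standard Cauchy variable and $\lambda=(1+\mathrm{i}T)/2$, then
$1\wedge e^{y}=\E e^{\lambda y}$. The acceptance probability for a target $\pi$
is therefore an average of $(Pu)/u$, where $u=\pi^{\lambda}$ and $P$ is Gaussian
convolution. We show that $P$ acts on $u$ almost as multiplication by an explicit
function of $|\nabla\log\pi|$. There is no Taylor expansion of the acceptance
ratio, no conditioning on coordinates and no central limit theorem. Beyond
calculus, we use only Plancherel's theorem. The diffusion limits of
\cite[Section 3.2]{YRR20} are separate results under stronger assumptions, and
we do not consider them.

The individual tools are classical. The Cauchy representation of the minimum is
used for kernel methods in \cite{VZ10}, and the formula it yields for the normal
distribution function is a form of Craig's formula \cite{Cra91}. Interpolation
along a semigroup and the integrated Bochner identity are standard in the theory
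of diffusions \cite{BGL14}; for a Gaussian measure, the latter is the variance
formula for the Skorokhod integral \cite[Section 1.3]{Nua06}. Our contribution
is to combine them to compute the Metropolis acceptance probability.

Section~\ref{sec:background} recalls the theorem of \cite{YRR20}.
Section~\ref{sec:main} states our results and deduces the $0.234$ rule, and
Section~\ref{sec:examples} gives examples. The whole proof of the main theorem
is in Appendices~\ref{app:bound} and~\ref{app:main}.

\section{Background on Optimal Scaling}\label{sec:background}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, that
is, the square root of the sum of the squared moduli of its entries. For a
probability density $\pi$ we set $\|f\|_\pi=(\int|f|^2\pi)^{1/2}$, while
$\|f\|_2=(\int|f|^2)^{1/2}$ refers to Lebesgue measure. The standard normal
distribution function is $\Phi$, and $Z$ is a standard Gaussian vector in $\R^d$
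independent of everything else.

\subsection{Acceptance Rate and ESJD}

From a state $x$, the RWM algorithm with target $\pi$ and step size $\sigma>0$
proposes $x+\sigma Z$. The probability that it moves is
\[
A_\sigma(x):=\E\left[1\wedge\frac{\pi(x+\sigma Z)}{\pi(x)}\right].
\]
For a sequence of targets $\pi^d$ on $\R^d$, we take $\sigma^2=\ell^2/(d-1)$
with $\ell>0$, and $X\sim\pi^d$. The acceptance rate is then $\E A_\sigma(X)$.

\begin{definition}[ESJD and Asymptotic Acceptance Rate]
With $I_d(x):=d^{-1}|\nabla\log\pi^d(x)|^2$, let
\begin{align*}
\ESJD(d)&:=\E\left[|\sigma Z|^2
\left(1\wedge\frac{\pi^d(X+\sigma Z)}{\pi^d(X)}\right)\right],\\
a_d(\ell)&:=2\,\E\,\Phi\left(-\frac{\ell\sqrt{I_d(X)}}{2}\right).
\end{align*}
\end{definition}

\subsection{The Theorem of Yang, Roberts and Rosenthal}

Let $F_d\subseteq\R^d$ satisfy $\pi^d(F_d)\to1$. Let $F_d^{(i)}$ consist of the
points obtained from $F_d$ by changing coordinate $i$ by less than
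$\sqrt{\log d/d}$, and let $F_d^+=\bigcup_iF_d^{(i)}\supseteq F_d$. Each
coordinate $i$ has a neighborhood $\cH_i\subseteq\{1,\dots,d\}$ which contains
$i$ and has fewer than $l_d=o(d)$ elements. In the conditions below, all bounds
are uniform in the indices and the points. As in the proofs of \cite{YRR20},
bounds on derivatives refer to absolute values.

The first condition is that, on $F_d^+$,
\begin{equation}\label{A1}\tag{A1}
\partial_i\partial_j\log\pi^d=
\begin{cases}o(1),&j\notin\cH_i,\\ o(\sqrt{d/l_d}),&j\in\cH_i.\end{cases}
\end{equation}
The second concerns the conditional density $p$ of $(x_i,x_j)$ given the other
coordinates of a point of $F_d$:
\begin{equation}\label{A2}\tag{A2}
\int\frac{(\partial_i^2p)(\partial_j^2p)}{p}\dd x_i\dd x_j=o(1),
\qquad j\notin\cH_i.
\end{equation}
The third is that, on all of $\R^d$,
\begin{equation}\label{A3}\tag{A3}
\begin{gathered}
\partial_i^2\partial_j\log\pi^d=
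\begin{cases}o(1),&j\notin\cH_i,\\ o(d/l_d),&j\in\cH_i,\end{cases}
\qquad \partial_i^3\log\pi^d=o(d^{1/2}),\\
\sum_{i,j,k\text{ distinct}}\ \sup_{\R^d}
|\partial_i\partial_j\partial_k\log\pi^d|=o(d^{3/2}).
\end{gathered}
\end{equation}
The fourth is that, for some $\alpha\in(0,1/2)$,
\begin{equation}\label{A4}\tag{A4}
\begin{gathered}
\partial_i\log\pi^d=O(d^\alpha)\quad\text{on }F_d^{(i)},\\
\pi^d=o(d^{1/2-\alpha})\quad\text{and}\quad 1/I_d=O(d^{\alpha/2})
\quad\text{on }F_d^+.
\end{gathered}
\end{equation}

\begin{proposition}[{\cite[Theorem 3.10]{YRR20}}]\label{prop:YRR}
Under \eqref{A1}--\eqref{A4}, for each $\ell>0$, as $d\to\infty$,
\[
\left|\ESJD(d)-\frac{d\ell^2}{d-1}\,a_d(\ell)\right|\to0
\qquad\text{and}\qquad
\bigl|\E A_\sigma(X)-a_d(\ell)\bigr|\to0 .
\]
\end{proposition}

This is the statement that we reprove. No result of \cite{YRR20} is used below.

\section{Main Results}\label{sec:main}

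We first bound the error for one target in a fixed dimension. We then let the
dimension grow, and finally optimize the step size.

\subsection{A Bound in Fixed Dimension}

Call a probability density $\pi$ on $\R^d$ \emph{regular} if it is positive and
$\log\pi$ is $C^2$ with a locally Lipschitz Hessian. This holds if $\log\pi$ is
$C^3$. It also holds if the third derivatives of $\log\pi$ are bounded, as they
are for large $d$ under \eqref{A3}.

\begin{theorem}[Acceptance Probability]\label{thm:bound}
Let $\pi$ be regular and let $\sigma,\eps>0$. Suppose that
$\theta:\R^d\to[0,1]$ is smooth and compactly supported, and that
\[
\sigma\|\nabla\theta\|_\pi\le\eps,\qquad
\sigma^2\|\theta\,\nabla^2\log\pi\|_\pi\le\eps .
\]
Then
\[
\left\|A_\sigma-2\Phi\left(-\frac{\sigma|\nabla\log\pi|}{2}\right)\right\|_\pi
\le 2\|1-\theta\|_\pi+7\sqrt\eps .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
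\end{proof}

\begin{remark}
The cutoff $\theta$ is there because \eqref{A1} controls the Hessian only at
typical states. Proposition~\ref{prop:L2} gives a version without a cutoff.
\end{remark}

\subsection{Asymptotic ESJD and Acceptance Rate}

Taking for $\theta$ a smoothed indicator of the typical states gives the main
theorem.

\begin{theorem}[Asymptotic ESJD and Acceptance Rate]\label{thm:main}
Assume \eqref{A1} and \eqref{A3}, and fix $L\ge1$. Then, as $d\to\infty$,
uniformly in $0<\ell\le L$,
\begin{gather}
\bigl\|A_\sigma-2\Phi(-\ell\sqrt{I_d}/2)\bigr\|_{\pi^d}\to0,\label{eq:local}\\
\E A_\sigma(X)-a_d(\ell)\to0,\qquad
\frac{d-1}{d\ell^2}\ESJD(d)-a_d(\ell)\to0.\label{eq:global}
\end{gather}
In particular, Proposition~\ref{prop:YRR} holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Conditions \eqref{A2} and \eqref{A4} are not assumed, and no upper or lower
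bound on $I_d$ is needed. The neighborhoods need not be symmetric or come from an
ordering of the coordinates. The proof uses \eqref{A1} and \eqref{A3} only
through their rotation-invariant consequences
\begin{equation}\label{eq:frob}
\sup_{F_d}|\nabla^2\log\pi^d|=o(d),\qquad
\sup_{\R^d}|\nabla^3\log\pi^d|=o(d^{3/2}).
\end{equation}
\end{remark}

\subsection{Optimal Scaling for Maximizing ESJD}

The $0.234$ rule \cite[Theorem 3.14]{YRR20} requires in addition that $I_d(X)$
concentrate at a nonzero value. With $\bar I_d:=\E I_d(X)$, we write this as
\begin{equation}\label{A5}\tag{A5}
I_d(X)-\bar I_d\to0\ \text{ in probability},\qquad \liminf_{d\to\infty}\bar I_d>0.
\end{equation}
(In \cite{YRR20}, the requirement that the value be nonzero appears in the
introduction rather than in the displayed condition.) Let
$h_d(\ell):=\ell^2a_d(\ell)$ be the asymptotic ESJD. The function
$v\mapsto2v^2\Phi(-v/2)$ is strictly log-concave on $(0,\infty)$ and vanishes at
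both ends, so it has a unique maximizer, $\hat v\approx2.38$.

\begin{corollary}[The $0.234$ Rule]\label{cor:234}
Assume \eqref{A1}, \eqref{A3} and \eqref{A5}, and fix any $M>\hat v$. Let
$\hat\ell_d$ maximize either $h_d$ or $\ESJD(d)$ over
$0<\ell\le M\bar I_d^{-1/2}$. Then $\hat\ell_d\,\bar I_d^{1/2}\to\hat v$, and
both $a_d(\hat\ell_d)$ and the acceptance rate at $\hat\ell_d$ converge to
$2\Phi(-\hat v/2)\approx0.234$.
\end{corollary}
\begin{proof}
Put $\ell=v\bar I_d^{-1/2}$ with $0<v\le M$. By \eqref{A5}, these values of
$\ell$ stay bounded and $I_d(X)/\bar I_d\to1$ in probability. Hence
$a_d(\ell)\to2\Phi(-v/2)$ uniformly in $v$. By \eqref{eq:global}, the acceptance
rate has the same uniform limit, and both $\bar I_dh_d(\ell)$ and
$\bar I_d\ESJD(d)$ converge uniformly to $2v^2\Phi(-v/2)$. Their maximizers in
$v$ therefore converge to $\hat v$.
\end{proof}

\begin{remark}
The proof of \cite[Theorem 3.14]{YRR20} first passes to the limit and then
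optimizes. The arbitrary constant $M$ makes this order precise.
Example~\ref{ex:flat} shows that one cannot instead maximize $h_d$ over all
$\ell>0$ at fixed $d$, even when \eqref{A1}--\eqref{A5} all hold.
\end{remark}

\section{Examples and Applications}\label{sec:examples}

Nothing in this section is needed for the proofs of the main results.

\subsection{Targets with a Square-Integrable Hessian}

When the Hessian is controlled in mean square, no bound on third derivatives is
required.

\begin{proposition}\label{prop:L2}
For every regular density $\pi$ and every $\sigma>0$,
\[
\bigl\|A_\sigma-2\Phi(-\sigma|\nabla\log\pi|/2)\bigr\|_\pi
\le7\sigma\,\|\nabla^2\log\pi\|_\pi^{1/2}.
\]
\end{proposition}
\begin{proof}
Fix $\eps>\sigma^2\|\nabla^2\log\pi\|_\pi$ and a cutoff $\theta$ with
$\theta(0)=1$. Apply Theorem~\ref{thm:bound} to $\theta(\cdot/R)$, let
$R\to\infty$, and then let $\eps$ decrease.
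\end{proof}

For instance, if the eigenvalues of $\nabla^2\log\pi^d$ are uniformly bounded,
the error is $O(d^{-1/4})$, whatever the dependence between coordinates.

\begin{example}[A Gaussian Hierarchical Model]
The posterior of \cite[Example 4.1]{YRR20} has $d=n^2+n+1$ parameters and
\[
-2\log\pi^d=\text{const}+\sum_{j=1}^n(\mu_j-\nu)^2
+\sum_{i,j=1}^n\bigl[(\beta_{ij}-\mu_j)^2+(Y_{ij}-\beta_{ij})^2\bigr],
\]
where the $Y_{ij}$ are data. The Hessian $H$ of $\log\pi^d$ is constant, with
$|H|^2=O(n^3)$ and $-\operatorname{tr}H=3n^2+2n$. Its diagonal entries of order
$n$ are too large for \eqref{A1}, but \eqref{eq:frob} holds, and
Proposition~\ref{prop:L2} bounds the error by $O(d^{-1/8})$. Since
$\nabla\log\pi^d(X)\sim\mathcal N(0,-H)$, the mean of $I_d(X)$ tends to $3$ and
its variance $2|H|^2/d^2$ tends to $0$. So the $0.234$ rule holds, with
$\hat\ell_d\to\hat v/\sqrt3$.
\end{example}

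\subsection{Discussion of Corollary~\ref{cor:234}}

\begin{example}[A Rare Flat Region]\label{ex:flat}
For $d\ge3$, let $b:\R\to[0,\log d]$ be smooth, equal to $0$ to the left of
$\Phi^{-1}(1-2/d)$ and to $\log d$ to the right of $\Phi^{-1}(1-1/d)$. Let
$X_1\sim\mathcal N(0,R^2)$. Given $t=X_1/R$, let $X_2,\dots,X_d$ be independent
centered Cauchy variables with scale $e^{b(t)}$. Take $\cH_i=\{i\}$ and $l_d=2$,
and write $C_d$ for constants that do not depend on $R$.

The function $(b,y)\mapsto\log(1+y^2e^{-2b})$ has bounded derivatives of every
positive order on $\{b\ge0\}$. So the second and third derivatives of
$\log\pi^d$ that involve $x_1$ are bounded by $C_d/R$. The other mixed ones
vanish, and the remaining ones are bounded uniformly in $d$. Also
$|\partial_1\log\pi^d|\le C_d(1+|t|)/R$, and $|\partial_j\log\pi^d|\le e^{-b(t)}$
for $j\ge2$. The integral in \eqref{A2} vanishes for $i,j\ge2$ by conditional
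independence. Otherwise it is bounded by $C_d/R$, because the conditional
density of $t$ is at most $C_d\Phi'(t)$.

Let $R$ grow sufficiently fast with $d$. Then $I_d(X)$ converges in $L^1$ to
$1/2$, the Fisher information of the Cauchy law, and \eqref{A1}--\eqref{A5} hold
with $F_d=\{|t|\le d,\ I_d\ge1/4\}$. However, $I_d(X)\le4/d^2$ with probability
at least $1/(2d)$, so $h_d(d)\ge d\,\Phi(-1)$. Since $h_d(\ell)\le\ell^2$, any
global maximizers of $h_d$ tend to infinity, and $a_d$ tends to $0$ along them.
\end{example}

\appendix

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

The change of variable $x\mapsto x/\sigma$ reduces the theorem to $\sigma=1$. We
may also assume $\eps\le1$, since otherwise the bound is trivial. Write
\[
g=\nabla\log\pi,\qquad H=\nabla^2\log\pi,\qquad
\Div_\pi\xi=\frac{\Div(\pi\xi)}{\pi}=\Div\xi+g\cdot\xi .
\]
Derivatives of Lipschitz functions are taken almost everywhere, which is enough
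for integration by parts.

\begin{lemma}[Integration by Parts]\label{lem:ibp}
If $\xi:\R^d\to\R^d$ has compact support and Lipschitz first derivatives, then
\[
\|\Div_\pi\xi\|_\pi^2\le\|\nabla\xi\|_\pi^2+\int|H|\,|\xi|^2\,\pi .
\]
\end{lemma}
\begin{proof}
The operator $-\Div_\pi$ is adjoint to $\nabla$ in $L^2(\pi)$, and
$\partial_j\Div_\pi\xi=\Div_\pi(\partial_j\xi)+(H\xi)_j$. Integrating by parts
twice gives
\[
\int(\Div_\pi\xi)^2\pi=-\sum_j\int\xi_j\,(\partial_j\Div_\pi\xi)\,\pi
=\int\Bigl(\sum_{i,j}\partial_i\xi_j\,\partial_j\xi_i-\xi\cdot H\xi\Bigr)\pi .
\]
Apply the Cauchy--Schwarz inequality to both terms of the integrand.
\end{proof}

\subsection*{Step 1: Reduction to the heat semigroup}

Let $T$ be standard Cauchy and put $\lambda=(1+\mathrm iT)/2$. Since
$\E e^{\mathrm iTy/2}=e^{-|y|/2}$ for $y\in\R$, and $1-\lambda=\bar\lambda$, we
have
\begin{equation}\label{eq:cauchy}
1\wedge e^{y}=\E_\lambda e^{\lambda y},\qquad \lambda(\lambda-1)=-|\lambda|^2 .
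\end{equation}
Take $y=rZ_1-r^2/2$ with $r\ge0$, and average over $Z_1$. The events
$\{Z_1>r/2\}$ and $\{Z_1\le r/2\}$ each contribute $\Phi(-r/2)$ to
$\E[1\wedge e^y]$. Therefore
\[
2\Phi(-r/2)=\E_\lambda e^{\lambda(\lambda-1)r^2/2}
=\E_\lambda e^{-|\lambda|^2r^2/2}.
\]
Next let $P_tf(x)=\E f(x+\sqrt t\,Z)$ and $u=\pi^\lambda$, so that $|u|^2=\pi$
and $\nabla u=\lambda ug$. Taking $y=\log\pi(x+Z)-\log\pi(x)$ in
\eqref{eq:cauchy} gives $A_1=\E_\lambda[(P_1u)/u]$. In both cases Fubini's
theorem applies, because $|e^{\lambda y}|=e^{y/2}$ is integrable. Minkowski's
inequality now yields
\begin{equation}\label{eq:reduce}
\bigl\|A_1-2\Phi(-|g|/2)\bigr\|_\pi
\le\E_\lambda\bigl\|P_1u-e^{-|\lambda|^2|g|^2/2}\,u\bigr\|_2 .
\end{equation}

\subsection*{Step 2: Interpolation}

Fix $\lambda$. For $0\le s\le1$, define
\[
\chi_s=\theta\,e^{-s|\lambda|^2|g|^2/2},\qquad w_s=\chi_su,\qquad \xi_s=\chi_sg .
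\]
These functions have compact support and Lipschitz first derivatives. We have
$\nabla w_s=u\nabla\chi_s+\lambda u\xi_s$, and taking the divergence gives
\[
\Delta w_s=\Div(u\nabla\chi_s)+\lambda u\Div_\pi\xi_s
+\lambda(\lambda-1)|g|^2w_s .
\]
By \eqref{eq:cauchy}, the last term is exactly $2\partial_sw_s$. Since
$\partial_tP_t=\frac12P_t\Delta$, that term cancels when we differentiate
$P_{1-s}w_s$ in $s$, leaving
\[
P_1w_0-w_1=\frac12\int_0^1
P_{1-s}\bigl[\Div(u\nabla\chi_s)+\lambda u\Div_\pi\xi_s\bigr]\dd s .
\]
The operator $P_t$ has Fourier multiplier $e^{-t|\omega|^2/2}$, and
$|\omega|e^{-t|\omega|^2/2}\le t^{-1/2}$. By Plancherel's theorem,
$\|P_tf\|_2\le\|f\|_2$ and $\|P_t\Div V\|_2\le t^{-1/2}\|V\|_2$. As $|u|^2=\pi$,
we obtain
\begin{equation}\label{eq:duhamel}
\|P_1w_0-w_1\|_2\le\frac12\int_0^1
\left(\frac{\|\nabla\chi_s\|_\pi}{\sqrt{1-s}}
+|\lambda|\,\|\Div_\pi\xi_s\|_\pi\right)\dd s .
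\end{equation}

\subsection*{Step 3: The error terms}

For $s>0$ put $k=|\lambda|\sqrt s$ and $r=k|g|$. Then $\chi_s=\theta e^{-r^2/2}$,
and
\[
\nabla\chi_s=e^{-r^2/2}\bigl(\nabla\theta-k^2\theta Hg\bigr),\qquad
\nabla\xi_s=g\otimes\nabla\chi_s+\chi_sH .
\]
Since $r^me^{-r^2/2}\le1$ for $m=0,1,2$, it follows that
\[
|\nabla\chi_s|\le|\nabla\theta|+k\theta|H|,\qquad
|\xi_s|\le\frac\theta k,\qquad
|\nabla\xi_s|\le\frac{|\nabla\theta|}k+2\theta|H| .
\]
By hypothesis $\|\nabla\theta\|_\pi\le\eps$ and
$\int\theta^2|H|\pi\le\|\theta H\|_\pi\le\eps$. Hence
$\|\nabla\chi_s\|_\pi\le(1+|\lambda|)\eps$, and Lemma~\ref{lem:ibp} gives
\[
|\lambda|\,\|\Div_\pi\xi_s\|_\pi
\le|\lambda|\left(\frac\eps k+2\eps+\frac{\sqrt\eps}k\right)
\le2\sqrt{\frac\eps s}+2|\lambda|\eps .
\]
Substituting in \eqref{eq:duhamel}, we get
$\|P_1w_0-w_1\|_2\le3\sqrt\eps+2|\lambda|\eps$. This norm is also at most $2$,
because $\|w_s\|_2\le1$. Since $1\wedge z\le\sqrt z$ for $z\ge0$, we conclude
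that
\[
\|P_1w_0-w_1\|_2\le\bigl(3+2|\lambda|^{1/2}\bigr)\sqrt\eps .
\]

Finally, the two terms inside the norm on the right of \eqref{eq:reduce} differ
from $P_1w_0$ and $w_1$, respectively, by at most
$\|(1-\theta)u\|_2=\|1-\theta\|_\pi$ in $L^2$. So the right side of
\eqref{eq:reduce} is at most
\[
2\|1-\theta\|_\pi+\bigl(3+2\,\E|\lambda|^{1/2}\bigr)\sqrt\eps .
\]
As $\E|T|^{1/2}=\sqrt2$, we have $\E|\lambda|^{1/2}\le(1+\sqrt2)/\sqrt2<2$, and
the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $f=\log\pi^d$. Summing the squares of the entries, \eqref{A1} gives
\[
|\nabla^2f|^2\le d^2\,o(1)+d\,l_d\,o(d/l_d)=o(d^2)\quad\text{on }F_d.
\]
Similarly, since $l_d\ge1$, \eqref{A3} gives on $\R^d$
\begin{align*}
|\nabla^3f|^2&\le3\sum_{i,j}(\partial_i^2\partial_jf)^2
+\Bigl(\sum_{i,j,k\text{ distinct}}|\partial_i\partial_j\partial_kf|\Bigr)^2\\
&\le d^2\,o(1)+d\,l_d\,o(d^2/l_d^2)+o(d^3)=o(d^3).
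\end{align*}
This proves \eqref{eq:frob}. So there are positive numbers $\eta_d\to0$ such
that, for large $d$, we have $|\nabla^2f|\le\eta_d\,d$ on $F_d$ and
$|\nabla^3f|\le\eta_d^2\,d^{3/2}$ everywhere.

Choose compact sets $K_d\subseteq F_d$ with $\pi^d(K_d)\to1$, and put
$\rho=1/(\eta_d\sqrt d)$. Let $\theta$ be the convolution of
$1\wedge\bigl(\frac32-\dist(\cdot,K_d)/\rho\bigr)_+$ with a smooth probability
density supported in the ball of radius $\rho/2$ about the origin. Then
$\theta=1$ on $K_d$, $\theta$ is $(1/\rho)$-Lipschitz, and $\theta$ vanishes at
distance more than $2\rho$ from $K_d$. Consequently $\|1-\theta\|_{\pi^d}\to0$,
and
\[
|\nabla\theta|\le\eta_d\sqrt d,\qquad
\theta\,|\nabla^2f|\le\eta_d\,d+2\rho\,\eta_d^2\,d^{3/2}=3\eta_d\,d .
\]
For $\ell\le L$ we have $\sigma^2d\le2L^2$, so Theorem~\ref{thm:bound} applies
with $\eps=6L^2\eta_d\to0$. It gives \eqref{eq:local} with $\ell\sqrt{I_d}$
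replaced by $\sigma|\nabla f|=c\,\ell\sqrt{I_d}$, where $c=\sqrt{d/(d-1)}$. The
factor $c$ can be removed because, for all $t\ge0$,
\[
0\le\Phi(-t)-\Phi(-ct)\le(c-1)\,t\,\Phi'(t)\le c-1\to0 .
\]
This proves \eqref{eq:local}, and the first limit in \eqref{eq:global} follows by
averaging. For the second, the acceptance probability of each proposal lies in
$[0,1]$, so
\[
\left|\frac{\ESJD(d)}{d\sigma^2}-\E A_\sigma(X)\right|
\le\E\left|\frac{|Z|^2}{d}-1\right|\le\sqrt{\frac2d}\to0 .
\]
All these bounds are uniform in $0<\ell\le L$. \qed

\end{document}
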